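\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Cut}{\textnormal{\textsc{Cut}}}
\newcommand{\Worst}{\textnormal{\textsc{WorstCut}}}
\allowdisplaybreaks

\title{Optimal Zeroth-Order Algorithms for\\ Minimax Excess Risk Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax excess risk optimization (MERO) seeks a model whose largest excess risk over $m$ distributions is small. We determine, up to absolute constants, how many loss evaluations this takes when gradients are unavailable. For convex risks on a $d$-dimensional domain of diameter $D$, and losses with root-mean-square Lipschitz constant $G$, reaching duality gap $\epsilon$ with probability $1-\delta$ takes $\Theta\big(m(d+\ln(1/\delta))G^2D^2/\epsilon^2\big)$ evaluations. The optimal expected gap after $N$ evaluations is $\Theta\big(GD\min\{1,\sqrt{md/N}\}\big)$. Both statements hold for smooth and for non-smooth losses. The upper bound improves the complexity of Gu and Xu by a factor of at least $d$ and contains no $\ln m$ term, however large $m$ is. The lower bound shows that the costs of the dimension and of the number of distributions multiply.
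\end{abstract}

\section{Introduction}
A model is often deployed on several populations $\cP_1,\dots,\cP_m$ at once. Given a loss $\ell$ and a domain $\W\subset\R^d$, write $R_i(w)=\E_{z\sim\cP_i}[\ell(w;z)]$. Group distributionally robust optimization (GDRO) minimizes $\max_iR_i(w)$ \citep{sagawa}. A population with a high irreducible risk can then decide the solution alone. For this reason \citet{agarwal} subtract the minimal risks $R_i^*=\min_{w\in\W}R_i(w)$ and consider
\begin{equation}\label{mero}
F^*=\min_{w\in\W}F(w),\qquad F(w)=\max_{i\in[m]}f_i(w),\qquad f_i(w)=R_i(w)-R_i^*.
\end{equation}
\citet{zhang} call this problem MERO. They treat it as the saddle-point problem for $\phi(w,q)=\sum_iq_if_i(w)$, with $q$ in the probability simplex $\Delta_m$. The quality of a pair is measured by the duality gap
\[
\epsilon_\phi(\bar w,\bar q)=F(\bar w)-\min_{w\in\W}\phi(w,\bar q)\ \ge\ F(\bar w)-F^*.
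\]

\citet{guxu} introduced zeroth-order stochastic mirror descent (ZO-SMD) for MERO, which uses loss values only. With the other problem constants fixed, their Theorems 3 (smooth losses) and 7 (non-smooth losses) bound the expected gap after $t$ iterations by $\cO\big((d+d^{-1}\ln m)/\sqrt t\big)$. Every iteration queries all the distributions, so the number of loss evaluations is
\begin{equation}\label{old}
\cO\big(m\,(d+d^{-1}\ln m)^2/\epsilon^2\big).
\end{equation}
The exponent of $\epsilon$ cannot be improved. This paper settles the dependence on $m$, $d$ and the failure probability $\delta$: the complexity is
\begin{equation}\label{new}
\Theta\left(\frac{m\,(d+\ln(1/\delta))\,G^2D^2}{\epsilon^2}\right).
\end{equation}
Theorem~\ref{thm:main} gives the upper bound with two evaluations per sample. Theorem~\ref{thm:exp} turns it into an anytime guarantee in expectation. Theorem~\ref{thm:lower} gives the lower bound, which allows any number of evaluations per sample and holds already for the error $F(\bar w)-F^*$.

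\subsection{Related Works}
With stochastic gradients, \citet{zhang} solve MERO from $\cO(m\ln m/\epsilon^2)$ samples, and \citet{yu} accelerate the empirical version. For GDRO, \citet{soma} prove an $\Omega(m/\epsilon^2)$ lower bound. Their upper bound avoids $\ln m$ only for a weaker error criterion, measured against a fixed saddle point.

For a single distribution, \citet{duchi} prove that $\Omega(d/\epsilon^2)$ two-point queries are necessary, and \citet{shamir} attains this bound for non-smooth losses with a symmetric estimator. \citet{dvinskikh} obtain linear dependence on $d$ for saddle-point problems. High-probability guarantees for two-point methods appear in \citet{kornilov}, who use clipping, and in \citet{ye}. Recently, \citet{abronin} studied zeroth-order problems with $m$ expectation constraints, where no minimal risks have to be learned. Their upper bounds contain logarithms of $m$. They prove separate lower bounds of $\Omega(d/\epsilon^2)$ and, when a call returns one constraint, $\Omega(m/\epsilon^2)$.

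Combining the known upper-bound tools leads to $\cO(m(d+\ln(m/\delta))/\epsilon^2)$ evaluations, as we show in Section~\ref{sec:smd}. The known lower-bound constructions give only the order $(m+d)/\epsilon^2$. The main new contributions are therefore the removal of $\ln m$ in Section~\ref{sec:cut} and the product lower bound in Section~\ref{sec:lower}. Classical ideas used in those sections are credited where they appear.

\section{Preliminaries}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $e_j$ for the coordinate vectors, $\Pi_S$ for the projection onto $S$, and $[x]_b=\max\{-b,\min\{b,x\}\}$. The constants hidden in $\cO(\cdot)$ are absolute from now on. We fix a $\frac12$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^d$, so that $\|x\|\le2\max_{a\in\mathcal N}\langle x,a\rangle$ for all $x$.

A \emph{query} consists of an index $i$ and points $x_1,\dots,x_k$. The oracle draws a fresh $z\sim\cP_i$ and returns $\ell(x_1;z),\dots,\ell(x_k;z)$, at a cost of $k$ \emph{evaluations}. Queries may be adaptive and randomized. The algorithms of \citet{guxu} fit this model, and ours use $k=2$.

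\subsection{Zeroth-Order Gradient Estimator}
Fix a smoothing radius $\mu>0$ and a clipping level $b>0$. Draw $u$ uniformly from the unit sphere and, independently, $z\sim\cP_i$. We clip the symmetric estimator of \citet{shamir}:
\begin{equation}\label{g}
g_i(w)=\sqrt d\,[s]_b\,u,\qquad s=\sqrt d\;\frac{\ell(w+\mu u;z)-\ell(w-\mu u;z)}{2\mu}.
\end{equation}
Without clipping, its mean is $\bar g_i(w)=\nabla R_{i,\mu}(w)$, where $R_{i,\mu}(w)$ is the average of $R_i$ over $w+\mu\mathbb B$ \citep{flaxman}. Differences of risks are estimated by
\begin{equation}\label{y}
y_i(w,v)=[\ell(w;z)-\ell(v;z)]_b,\qquad z\sim\cP_i.
\end{equation}

\section{Optimal Zeroth-Order Algorithms}
Put $\Lambda=d+\ln(1/\delta)$. We use mirror descent when $\ln m\le\Lambda$ and a cutting-plane method when $\ln m>\Lambda$. The algorithms and proofs of this section use units in which the constants $D$ and $G$ of Assumptions~\ref{a1} and~\ref{a2} below equal one, and all accuracy parameters lie in $(0,1]$. Rescaling gives the general case, with $\epsilon/(GD)$ in place of $\epsilon$. By passing to the affine hull we may assume that $\W$ has nonempty interior.

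\subsection{Clipped ZO-SMD for a Moderate Number of Distributions}\label{sec:smd}
We follow the two-stage scheme of \citet{zhang}, which is based on \citet{nemirovski}. Given reference points $v_i\in\W$, Algorithm~\ref{alg1} seeks a saddle point of
\[
\tilde\phi(w,q)=\sum_iq_i\tilde f_i(w),\qquad \tilde f_i(w)=R_i(w)-R_i(v_i).
\]
When it is run on the single distribution $\cP_i$ with any reference point, it minimizes $R_i$. We denote its output $\bar w$ in that case by $\Min(i,\alpha,\gamma)$. The constant $\kappa$ comes from Lemma~\ref{lem:light}.

\begin{algorithm}[ht]
\caption{Clipped ZO-SMD with accuracy $\alpha$ and failure probability $\gamma$}\label{alg1}
\begin{algorithmic}[1]
\State Set $L=\ln((m+4+5^d)/\gamma)$, $T=\lceil256(\kappa+1)^2L/\alpha^2\rceil$, $b=\sqrt{T/L}$, $\mu=\frac12\min\{\alpha,\mu_0\}$.
\State Choose any $w_1\in\W$ and let $q_1$ be uniform.
\For{$t=1$ to $T$}
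\State For each $i$, draw $g_{t,i}=g_i(w_t)$ and $y_{t,i}=y_i(w_t,v_i)$ as in \eqref{g} and \eqref{y}.
\State Set $\hat g_t=\sum_iq_{t,i}g_{t,i}$, \ $w_{t+1}=\Pi_\W(w_t-\hat g_t/(db))$, \ $q_{t+1,i}\propto q_{t,i}\exp(y_{t,i}/b)$.
\EndFor
\State Return the averages $\bar w$ of $w_1,\dots,w_T$ and $\bar q$ of $q_1,\dots,q_T$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Technical Preparation}
\begin{assumption}\label{a1}
The set $\W$ is convex and compact with diameter at most $D$. For a known $\mu_0>0$, every $R_i$ is finite and convex on $\W+\mu_0\mathbb B$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i\in[m]$ and $w\in\W$, the Lipschitz constant $\Gamma(w;z)$ of $\ell(\cdot;z)$ on $w+\mu_0\mathbb B$ satisfies $\E_{z\sim\cP_i}[\Gamma(w;z)^2]\le G^2$.
\end{assumption}

These assumptions cover both cases of \citet{guxu}. We read their hypotheses on a neighborhood of $\W$, since their estimators also evaluate the loss there. An $L^*$-Lipschitz loss gives $G=L^*$. For an $L_0$-smooth loss, $\Gamma(w;z)\le\|\nabla\ell(w;z)\|+L_0\mu_0$. So if $\|\nabla R_i\|\le G_0$ and the gradient variance is at most $\sigma_0^2$, a small $\mu_0$ gives $G=\cO(G_0+\sigma_0)$. Converting from their general norms introduces only the norm-equivalence constants that already appear in their bounds. We do not need the loss to be bounded.

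Subdividing the segment between $w,v\in\W$ and applying Minkowski's inequality gives $\E(\ell(w;z)-\ell(v;z))^2\le1$. Hence $0\le f_i\le1$ on $\W$, and $\epsilon_\phi\le1$. For $\mu<\mu_0$, the function $R_{i,\mu}$ is convex and $R_i\le R_{i,\mu}\le R_i+\mu$ on $\W$. Therefore
\begin{equation}\label{subgrad}
R_i(x)\ge R_i(w)+\langle\bar g_i(w),x-w\rangle-\mu\qquad(x,w\in\W).
\end{equation}

Call a random variable $X$ \emph{light} if $\E e^{X/b}\le e^{\kappa/b^2}$. By Jensen's inequality, convex combinations of light variables are light.

\begin{lemma}\label{lem:light}
There is an absolute constant $\kappa\ge1$ such that, for $w,v\in\W$ and $\|a\|\le1$, the variables
\[
\langle g_i(w)-\bar g_i(w),a\rangle,\qquad \pm\big(y_i(w,v)-R_i(w)+R_i(v)\big),\qquad \frac{\|g_i(w)\|^2}{db},\qquad \frac{y_i(w,v)^2}{b}
\]
are light. If each of $X_1,\dots,X_n$ is light conditionally on the past, then with probability at least $1-\gamma$,
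\begin{equation}\label{ville}
\max_{t\le n}\sum_{j\le t}X_j\le\frac{\kappa n}{b}+b\ln\frac1\gamma.
\end{equation}
\end{lemma}
\begin{proof}
Let $\zeta=\sqrt d\langle u,a\rangle$. For fixed $z$, both $s$ and $\zeta$ are odd functions of $u$, with Lipschitz constants $\sqrt d\,\Gamma(w;z)$ and $\sqrt d$. By concentration on the sphere, they are sub-Gaussian at scales $\cO(\Gamma(w;z))$ and $\cO(1)$. Applying Cauchy--Schwarz in $u$ and then averaging over $z$ shows that $\E s^2$, $\E[s^2|\zeta|]$ and $\E[s^2\zeta^2e^{|\zeta|}]$ are $\cO(1)$. Since $e^x\le1+x+x^2e^{|x|}$ and $|s-[s]_b|\le s^2/b$,
\[
\E e^{[s]_b\zeta/b}\le1+\frac{\E[s\zeta]}b+\frac{\E[s^2|\zeta|]+\E[s^2\zeta^2e^{|\zeta|}]}{b^2}
\le\exp\Big(\frac{\langle\bar g_i(w),a\rangle}b+\frac\kappa{b^2}\Big).
\]
This handles the first variable. The third equals $[s]_b^2/b$, and $\E e^{[s]_b^2/b^2}\le1+2\E s^2/b^2$. For the other two, repeat these computations with $s=\ell(w;z)-\ell(v;z)$ and $\zeta=\pm1$. Finally, \eqref{ville} is Ville's inequality for the supermartingale $\exp(\sum_{j\le t}X_j/b-\kappa t/b^2)$.
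\end{proof}

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:smd}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $G=D=1$. With probability at least $1-\gamma$, the output of Algorithm~\ref{alg1} has duality gap at most $\alpha$ for $\tilde\phi$. Consequently:
\begin{enumerate}
\item[(a)] $v=\Min(i,\alpha,\gamma)$ costs $\cO((d+\ln(1/\gamma))/\alpha^2)$ evaluations, and $f_i(v)\le\alpha$ with probability at least $1-\gamma$;
\item[(b)] $\cO(m(\Lambda+\ln m)/\epsilon^2)$ evaluations suffice for $\epsilon_\phi(\bar w,\bar q)\le\epsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\chi_{t,i}=y_{t,i}-\tilde f_i(w_t)$ and $\omega_t=\sum_iq_{t,i}\bar g_i(w_t)-\hat g_t$. Since $|y_{t,i}|\le b$, the second-order regret bound for exponential weights gives, for every $i$,
\[
\sum_t\big[\tilde f_i(w_t)-\tilde\phi(w_t,q_t)\big]\le b\ln m+\sum_t\sum_j\frac{q_{t,j}y_{t,j}^2}b-\sum_t\chi_{t,i}+\sum_t\langle q_t,\chi_t\rangle.
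\]
By \eqref{subgrad} and the regret bound for projected gradient descent, for every $x\in\W$,
\begin{align*}
\sum_t\big[\tilde\phi(w_t,q_t)-\tilde\phi(x,q_t)\big]\le{}&\mu T+\frac{db}2+\frac12\sum_t\sum_j\frac{q_{t,j}\|g_{t,j}\|^2}{db}\\
&+\sum_t\langle\omega_t,w_t-w_1\rangle+2\max_{a\in\mathcal N}\sum_t\langle\omega_t,a\rangle.
\end{align*}
The right-hand sides involve at most $m+4+5^d$ sums over $t$ of conditionally light variables. By \eqref{ville}, with probability at least $1-\gamma$ all of them are at most $(\kappa+1)\sqrt{TL}$. Also $b\ln m$ and $db$ are at most $\sqrt{TL}$. Adding the two inequalities and using convexity bounds the gap by $\mu+8(\kappa+1)\sqrt{L/T}\le\alpha$.

Part (a) is the case $m=1$. For (b), take $v_i=\Min(i,\epsilon/2,\delta/(2m))$ and run Algorithm~\ref{alg1} with $(\alpha,\gamma)=(\epsilon/2,\delta/2)$. When all the calls succeed, $0\le\phi-\tilde\phi\le\epsilon/2$, so $\epsilon_\phi\le\epsilon$.
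\end{proof}

Theorem~\ref{thm:smd} gives the upper bound in \eqref{new} when $\ln m\le\Lambda$. The term $\ln m$ arises both from the entropy of $q$ and from requiring all $m$ reference points to be accurate. The next algorithm avoids both.

\subsection{Monitored Cutting Planes for Many Distributions}\label{sec:cut}
Assume now that $\ln m>\Lambda$. We will watch each distribution with a cheap test, and allow many of these tests to fail. Only $\cO(d^3)$ distributions ever change the iterates, and we will show that this number, rather than $m$, governs the probability of a harmful failure.

\paragraph{Subroutines.} Lemma~\ref{lem:cut} constructs two routines for a point $w\in\W$. The routine $\Cut(i,w,\alpha,\gamma)$ returns an affine function $h$, and we call it \emph{correct} if
\[
h\le f_i\ \text{ on }\W\qquad\text{and}\qquad h(w)\ge f_i(w)-\alpha.
\]
The routine $\Worst(w,\alpha,\gamma)$ returns an index $i$ and an affine $h$. It is correct if $h\le f_i$ on $\W$ and $h(w)\ge F(w)-\alpha$. In both cases $i$ is the \emph{label} of $h$.

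\paragraph{Models.} A \emph{model} $H$ is the maximum of finitely many labeled affine functions, one of which is the zero function with label $1$. It is \emph{valid} if every piece with label $i$ is at most $f_i$ on $\W$. Define
\[
\lambda(H)=\min_\W H,\qquad Z_\alpha(H)=\int_\W e^{-dH(x)/\alpha}\,\mathrm dx,\qquad \Phi_\alpha(H)=\ln\frac{Z_\alpha(H)}{Z_\alpha(F)}.
\]
A valid model has $\Phi_\alpha(H)\ge0$. Let $c_\alpha(H)$ and $\Sigma$ be the mean and covariance of the probability measure $\pi\propto e^{-dH/\alpha}$ on $\W$. The \emph{test points} at scale $\alpha$ are the $2d$ points $c_\alpha(H)\pm\frac1{10}\Sigma^{1/2}e_j$.

\paragraph{Monitors.} Set
\[
K=421d^3,\qquad p=\frac\delta{16K},\qquad n=\Big\lceil\frac{16\kappa\ln(4/p)}{\epsilon^2}\Big\rceil,\qquad \bar r=1+\lceil\log_2m\rceil.
\]
The algorithm produces pairs $(w_t,\lambda_t)$ in rounds $t=1,\dots,n$. For $i\in[m]$ and $r\le\bar r$, \emph{monitor} $(i,r)$ first computes its own point $v=\Min(i,\epsilon/2,p^r/2)$. For each round $t$ it then forms the average $\hat f_t$ of $r$ independent copies of $y_i(w_t,v)$, with $b=4\kappa/\epsilon$. It raises an \emph{alarm} and stops as soon as
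\[
\sum_{j\le t}(\hat f_j-\lambda_j-12\epsilon)>\epsilon n.
\]
Initially only the monitors $(i,1)$ run. An alarm of $(i,r)$ with $r<\bar r$ starts $(i,r+1)$, which immediately processes all the rounds so far. An alarm of $(i,\bar r)$ puts $i$ on a \emph{watch list} $A$.

\begin{algorithm}[ht]
\caption{Monitored Cutting Planes}\label{alg2}
\begin{algorithmic}[1]
\State Set $H=0$ and $A=\emptyset$. Let $J$ be the largest $j\ge0$ with $2^{-j}\ge d^2\epsilon$, or $0$ if there is none.
\For{$j=1$ to $J$} \Comment{warm start}
\State Set $\alpha=2^{-j}$ and $\gamma=2^{j-J}\delta/(10^4d^3)$.
\State Call $\Worst(x,\alpha,\gamma)$ at every test point $x$ at scale $\alpha$. If an answer has $h(x)\ge\lambda(H)+11\alpha$, add one such $h$ to $H$ and repeat this line.\label{l:warm}
\EndFor
\For{$t=1$ to $n$} \Comment{main phase}
\State If this line has not yet been executed for the current $H$, draw a new \emph{audit set} $B$ of $\lceil\sqrt m\ln(1/p)\rceil$ independent uniform indices.\label{l:audit}
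\State \emph{Examine} each $i\in A\cup B$: obtain $h_i=\Cut(i,c_\epsilon(H),\epsilon,p/m)$, reusing the earlier answer if $i$ has already been examined for this $H$.
\State If some $i\in A\cup B$ has $h_i(c_\epsilon(H))\ge\lambda(H)+11\epsilon$, add $h_i$ to $H$ for the smallest such $i$ and go to line~\ref{l:audit}.
\State Set $(w_t,\lambda_t)=(c_\epsilon(H),\lambda(H))$. Pass this pair to the monitors and update $A$.
\EndFor
\State Find a convex combination of at most $d+1$ pieces of $H$ that is at least $\lambda(H)$ on $\W$.\label{l:dual}
\State Return $\bar w=\frac1n\sum_tw_t$ and $\bar q$, where $\bar q_i$ is the total weight of the pieces with label $i$.
\end{algorithmic}
\end{algorithm}

The complete method is Algorithm~\ref{alg2}. To see that line~\ref{l:dual} can be carried out, note that the convex sets $\{x\in\W:h(x)<\lambda(H)\}$, one for each piece $h$, have empty intersection. By Helly's theorem so does a subfamily of at most $d+1$ of them, and the minimax theorem supplies the weights.

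The method draws on centroid cuts \citep{bertsimas}, Gibbs measures for convex minimization \citep{kalai}, rounding by shallow cuts \citep{gls}, and the constraint sampling of \citet{clarkson}. The counting argument in its analysis is a relative of the leave-one-out analysis of stable sample compression \citep{bousquet}.

\subsubsection{Technical Preparation}
\begin{lemma}\label{lem:cut}
The routines $\Cut$ and $\Worst$ can be implemented so that each is correct with probability at least $1-\gamma$. They cost $\cO((d+\ln(1/\gamma))/\alpha^2)$ and $\cO(m(d+\ln(1/\gamma))/\alpha^2)$ evaluations, respectively.
\end{lemma}
\begin{proof}
For $\Cut$, take $v=\Min(i,\alpha/8,\gamma/2)$ and $\mu=\min\{\alpha,\mu_0\}/8$. Let $L=\ln(2(2+5^d)/\gamma)$. Let $\hat y$ and $\hat g$ be averages of $T$ independent copies of $y_i(w,v)$ and $g_i(w)$, with $b=\sqrt{T/L}$. By \eqref{ville} and a union bound over $\mathcal N$, some $T=\cO(L/\alpha^2)$ gives
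\[
|\hat y-R_i(w)+R_i(v)|\le\alpha/8,\qquad\|\hat g-\bar g_i(w)\|\le\alpha/8
\]
with probability at least $1-\gamma/2$. If also $f_i(v)\le\alpha/8$, then \eqref{subgrad} shows that $h(x)=\hat y+\langle\hat g,x-w\rangle-\alpha/2$ is correct.

For $\Worst$ we use median elimination \citep{evendar}. Start with $S=[m]$. In step $r=1,2,\dots$, while $|S|\ge2$, call $\Cut$ at $w$ for every $i\in S$ with $\alpha_r=(3/4)^r\alpha/6$ and $\gamma_r=2^{-r}\gamma/6$. Keep the $\lceil|S|/2\rceil$ indices with the largest values $h(w)$.

By Markov's inequality, with probability at least $1-3\gamma_r$ fewer than half the calls are incorrect and the call for a fixed maximizer of $f_i(w)$ over $S$ is correct. In that event either this maximizer is kept, or a kept index with a correct call has an estimate at least as large. So $\max_{i\in S}f_i(w)$ drops by at most $\alpha_r$. Finish by calling $\Cut$ for the survivor with parameters $(\alpha/2,\gamma/2)$. The errors sum to at most $\alpha$ and the failure probabilities to at most $\gamma$. Step $r$ costs $\cO(m(8/9)^r(d+r+\ln(1/\gamma))/\alpha^2)$, and summing over $r$ gives the claim.
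\end{proof}

Call a valid model $H$ \emph{$\alpha$-ready} if $\Phi_\alpha(H)\le16d^2$ and $F^*\le\lambda(H)+12\alpha$.

\begin{lemma}\label{lem:geo}
The test points of every model lie in $\W$. If $H$ is valid and $\lambda=\lambda(H)$, the following hold at scale $\alpha$.
\begin{enumerate}
\item[(a)] Let $x$ be $c_\alpha(H)$ or a test point. If $h$ is affine and $h(x)\ge\lambda+11\alpha$, then $\Phi_\alpha(\max\{H,h\})\le\Phi_\alpha(H)-1/10$.
\item[(b)] If $F\le\lambda+12\alpha$ at all test points, then $H$ is $\alpha$-ready.
\item[(c)] If $H$ is $\alpha$-ready and $\alpha'\le\alpha$, then $\Phi_{\alpha'}(H)\le16d^2+13d\alpha/\alpha'$.
\end{enumerate}
\end{lemma}
\begin{proof}
A real log-concave random variable with mean $0$ and variance $1$ is nonnegative with probability at least $1/e$, and its density is at most $1$ \citep[Lemmas 5.4 and 5.5]{lovasz}. Marginals of $\pi$ are log-concave. Hence, for $x$ as in (a) and every affine $h$,
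\begin{equation}\label{depth}
\pi\{h\ge h(x)\}\ge1/e-1/10.
\end{equation}
In particular no hyperplane strictly separates $x$ from $\W$, so $x\in\W$.

Let $U$ be continuous and convex on $\W$ with minimum $0$. Shrinking $\W$ toward a minimizer by a factor $s\in(0,1]$ gives
\begin{equation}\label{scale}
\int_\W e^{-U/s}\ge s^d\int_\W e^{-U}.
\end{equation}
Take $U=d(H-\lambda)/\alpha$ and differentiate at $s=1$. This yields $\E_\pi[H-\lambda]\le\alpha$.

(a) By Markov's inequality and \eqref{depth}, the set where both $H\le\lambda+10\alpha$ and $h\ge\lambda+11\alpha$ has $\pi$-measure at least $1/e-1/5$. On this set, adding $h$ multiplies the integrand of $Z_\alpha$ by at most $1/e$. So $Z_\alpha$ is multiplied by at most $1-(1/e-1/5)(1-1/e)<0.9$.

(b) The bound on $F^*$ is immediate. Let $\mathcal E=\Sigma^{1/2}\mathbb B$. By Markov's inequality, $c_\alpha(H)+\sqrt{2d}\,\mathcal E$ has $\pi$-measure at least $1/2$. Hence $Z_\alpha(H)\le2e^{-d\lambda/\alpha}\operatorname{vol}(\sqrt{2d}\,\mathcal E)$. The convex hull of the test points contains $c_\alpha(H)+\mathcal E/(10\sqrt d)$, and $F\le\lambda+12\alpha$ there. Therefore $\Phi_\alpha(H)\le\ln2+12d+d\ln(10\sqrt2\,d)\le16d^2$.

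(c) The quantity $e^{d\lambda/\alpha}Z_\alpha(H)$ is nondecreasing in $\alpha$. Combining this with \eqref{scale} for $U=d(F-F^*)/\alpha$ and $s=\alpha'/\alpha$ gives
\[
\Phi_{\alpha'}(H)\le\Phi_\alpha(H)+d\ln(\alpha/\alpha')+d(F^*-\lambda)/\alpha'\le16d^2+13d\alpha/\alpha'.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:warm}
With probability at least $1-\delta/4$, the warm start uses $\cO(m\Lambda/\epsilon^2)$ evaluations and ends with a valid model satisfying $\Phi_\epsilon(H)\le42d^3$.
\end{lemma}
\begin{proof}
The zero model is $1$-ready, because $0\le F\le1$. Suppose that stage $j$ starts with a $2\alpha$-ready model, where $\alpha=2^{-j}$. Then $\Phi_\alpha\le42d^2$ by Lemma~\ref{lem:geo}(c). As long as the calls are correct, part (a) allows at most $420d^2$ additions, hence at most $842d^3$ calls. When line~\ref{l:warm} adds nothing, $F\le\lambda(H)+12\alpha$ at all test points, so $H$ is $\alpha$-ready by part (b).

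The probability that some call is incorrect is at most $\sum_j842\cdot2^{j-J}\delta/10^4<\delta/4$. If $J\ge1$, then $4^J\le1/(d^4\epsilon^2)$, and the cost is
\[
\sum_{j=1}^J\cO\big(d^3m\,4^j(\Lambda+J-j)\big)=\cO(m\Lambda/\epsilon^2).
\]
In all cases $\epsilon\le2^{-J}\le2d^2\epsilon$, so part (c) gives the bound on $\Phi_\epsilon$.
\end{proof}

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For all $m,d\ge1$, $0<\epsilon\le GD$ and $0<\delta<1$, there is an algorithm using two-point queries that makes
\[
\cO\left(\frac{m(d+\ln(1/\delta))G^2D^2}{\epsilon^2}\right)
\]
evaluations and returns a pair with $\epsilon_\phi(\bar w,\bar q)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
If $\ln m\le\Lambda$, apply Theorem~\ref{thm:smd}(b). Otherwise we show that, with probability at least $1-\delta$, Algorithm~\ref{alg2} has gap at most $15\epsilon$ and cost $\cO(m\Lambda/\epsilon^2)$. The theorem follows by running it with $\epsilon/15$ and stopping it if it would exceed that budget. In that case we return any $\bar w\in\W$ and $\bar q=e_1$. Throughout, we condition on a successful warm start.

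\medskip\noindent(1) \emph{An idealized run.}
Assign independent random seeds to each monitor, to the audit set of the $k$-th model of the main phase, and to the examination of each $i$ for the $k$-th model. Whenever an examination is incorrect, replace its answer by the supporting affine function of $f_i$ at the same point with the slope of least norm. Call the result the \emph{ideal run}. Its models are all valid, so by Lemmas~\ref{lem:geo}(a) and~\ref{lem:warm} there are at most $K$ of them. It makes at most $Km$ examinations, so it differs from the actual run with probability at most $Kp$. We analyze the ideal run from now on.

Let $I$ be the set of labels of the pieces added in the main phase, so that $|I|\le K$. Define
\[
S_{i,t}=\sum_{j\le t}\big(f_i(w_j)-\lambda_j-12\epsilon\big).
\]
The increments of $S_{i,t}$ are at most $1\le\epsilon n$. They are negative in every round after $i$ enters $A$, because a pair is accepted only if $h_i(w_t)<\lambda_t+11\epsilon$ for all $i\in A\cup B$.

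\medskip\noindent(2) \emph{Leaving one distribution unmonitored.}
Let \emph{run $i$} be the ideal run with the same seeds but with the monitors of $i$ switched off. It does not depend on the seeds of those monitors. Two properties relate it to the ideal run.
\begin{enumerate}
\item[(P1)] The pairs $(w_t,\lambda_t)$ of the two runs agree through the round at whose end $i$ enters $A$, and in all rounds if it never does.
\item[(P2)] If $i\notin I$, they agree in all rounds.
\end{enumerate}
Property (P1) holds because the monitors act only through $A$. For (P2), argue by induction on the steps. The two sets $A\cup B$ differ at most in $i$, and the ideal run never selects $i$. So either both runs select the same index or neither selects any.

Let $V_i$ be the event that $\max_tS_{i,t}>3\epsilon n$ in run $i$. Now feed all $n$ points of run $i$ to monitor $(i,r)$, ignoring its stopping rule. Let $E_{i,r}$ be the event that
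\[
\Big|\sum_{j\le t}\big(\hat f_j-f_i(w_j)\big)\Big|>\epsilon n\quad\text{for some }t\le n.
\]
Condition on run $i$. The monitor's point satisfies $f_i(v)\le\epsilon/2$ except with probability $p^r/2$. By \eqref{ville}, except with further probability $p^r/2$, all partial sums of $\hat f_j-f_i(w_j)+f_i(v)$ are bounded in absolute value by
\[
\frac1r\Big(\frac{\kappa nr}b+b\ln\frac4{p^r}\Big)\le\frac{\epsilon n}2.
\]
Thus, with $E_i=\bigcup_rE_{i,r}$,
\begin{equation}\label{mon}
\Pr(E_{i,r}\mid\text{run }i)\le p^r,\qquad\Pr(E_i\mid\text{run }i)\le2p\le\tfrac12.
\end{equation}

\medskip\noindent(3) \emph{The duality gap.}
We claim that
\begin{equation}\label{claim}
\Big\{\max_tS_{i,t}>3\epsilon n\text{ in the ideal run}\Big\}\subset V_i\cap E_i.
\end{equation}
Let $t$ be the first round with $S_{i,t}>3\epsilon n$. Its increment is positive, so $i\notin A$ at the start of round $t$. By (P1) the two runs agree through round $t$, which gives $V_i$. Moreover $S_{i,t-1}>2\epsilon n$. Outside $E_i$, all the monitors of $i$ would therefore have raised alarms by the end of round $t-1$, and $i$ would be in $A$. This proves \eqref{claim}.

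If $V_i$ occurs and $i\notin I$, then (P2) and \eqref{claim} imply $E_i$. Hence $V_i\setminus E_i\subset\{i\in I\}$. Since $V_i$ is determined by run $i$, \eqref{mon} gives
\begin{equation}\label{count}
\sum_i\Pr(V_i\cap E_i)\le2p\sum_i\Pr(V_i)\le4p\sum_i\Pr(V_i\setminus E_i)\le4p\,\E|I|\le4Kp.
\end{equation}
So, except with probability $4Kp$, we have $S_{i,n}\le3\epsilon n$ for all $i$ simultaneously. The levels $\lambda_t$ are nondecreasing, so convexity gives $F(\bar w)\le\lambda_n+15\epsilon$. Since the final model is valid, $\min_w\phi(w,\bar q)\ge\lambda_n$. The gap is therefore at most $15\epsilon$.

\medskip\noindent(4) \emph{The number of evaluations.}
A model $H$ is never accepted if its audit set meets $\{i:f_i(c_\epsilon(H))>\lambda(H)+12\epsilon\}$. If this set has more than $\sqrt m$ elements, the audit misses it with probability at most $p$. Let $X$ be the set of indices $i$ for which $S_{i,t}$ has a positive increment in some round. It follows that $|X|\le K\sqrt m$ except with probability $Kp$.

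For $i\notin X$ we have $S_{i,t}\le0$ for all $t$. By (P1), an alarm of $(i,r)$ then implies $E_{i,r}$. Hence $A\subset X$ except with probability $mp^{\bar r}\le p$.

Since $\ln(1/p)=\cO(\Lambda)$, monitor $(i,r)$ costs $\cO(r\Lambda/\epsilon^2)$. The monitors with $r=1$ thus cost $\cO(m\Lambda/\epsilon^2)$ in total. Those with $r\ge2$ and $i\notin X$ have expected total cost
\[
\cO\Big(m\sum_{r\ge2}p^{r-1}r\Lambda/\epsilon^2\Big)=\cO(pm\Lambda/\epsilon^2).
\]
By Markov's inequality they cost $\cO(m\Lambda/\epsilon^2)$ except with probability $p$. The remaining monitors and all the examinations cost
\[
\cO\Big(\frac{K\sqrt m\,\bar r^2\Lambda+K\sqrt m\,(\Lambda+K)(\Lambda+\ln m)}{\epsilon^2}\Big)=\cO\Big(\frac{\sqrt m\,\ln^7m}{\epsilon^2}\Big)=\cO\Big(\frac m{\epsilon^2}\Big),
\]
because $d\le\Lambda<\ln m$. The total failure probability is at most $\delta/4+6Kp+2p\le\delta$.
\end{proof}

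The guarantees of \citet{guxu} hold in expectation and at every iteration. Taking $\delta=\epsilon$ in Theorem~\ref{thm:main} would give a bound in expectation with an extra term $\ln(1/\epsilon)$. A selection rule in the manner of \citet{lepski} avoids it.

\begin{theorem}\label{thm:exp}
Under Assumptions~\ref{a1} and~\ref{a2}, there is a single algorithm using two-point queries whose current output after $N$ evaluations satisfies, for every $N\ge1$,
\[
\E[\epsilon_\phi(\bar w,\bar q)]=\cO\Big(GD\min\big\{1,\sqrt{md/N}\big\}\Big).
\]
\end{theorem}
\begin{proof}
Fix $\epsilon\le1$, and put $\epsilon_j=2^j\epsilon$ and $\delta_j=4^{-j-1}$. We perform steps $j=0,1,\dots$ as long as $\epsilon_j\le1$. Step $j$ computes a candidate pair by Theorem~\ref{thm:main} with parameters $(\epsilon_j,\delta_j)$. The candidate of step $0$ is the first incumbent. Each step $j\ge1$ also estimates the gap of the incumbent $(w,q)$ within $\epsilon_j$, with failure probability $\delta_j$. If the estimate exceeds $3\epsilon_j$, the candidate replaces the incumbent.

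To form the estimate, use $\Worst$ for $F(w)$. Apply $\Min$ to the mixture $\sum_iq_i\cP_i$ to obtain a near-minimizer $v$ of $\phi(\cdot,q)$. Then use $\Cut$ to estimate $f_i(v)$ for each $i$ in the support of $q$. All calls use accuracy $\epsilon_j/3$. The size $k$ of the support satisfies $\ln k\le d+\ln(1/\delta_j)$. Indeed, either $q$ came from Algorithm~\ref{alg2} and $k\le d+1$, or it came from Algorithm~\ref{alg1} and $\ln m$ itself obeys this bound. A union bound over the support is thus affordable, and step $j$ costs $\cO(m(d+j)/\epsilon_j^2)$. The total cost is $\cO(md/\epsilon^2)$.

Suppose that all steps from $j$ onward succeed. After step $j$ the incumbent has gap at most $4\epsilon_j$. It is never replaced afterward, since $4\epsilon_j+\epsilon_l\le3\epsilon_l$ for $l>j$. So if $j$ is the last step to fail, the final gap is at most $4\epsilon_{j+1}$. This also holds when $j$ is the final step, because the gap never exceeds $1$. Therefore
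\[
\E[\epsilon_\phi]\le4\epsilon+\sum_{j\ge0}2\delta_j\cdot4\epsilon_{j+1}=12\epsilon.
\]
Finally, run this procedure for $\epsilon=1,\frac12,\frac14,\dots$, padding each run to its deterministic budget. Report the result of the last completed run, or an arbitrary pair if there is none.
\end{proof}

Theorem~\ref{thm:exp} replaces \eqref{old} by $\cO(md/\epsilon^2)$ in both the smooth and the non-smooth case. At the cost of $t$ iterations of the method of \citet{guxu}, the expected gap is $\cO(GD\sqrt{d/t})$ for every $m$.

\section{Lower Bound for Zeroth-Order MERO}\label{sec:lower}
An algorithm for MERO is not asked to minimize each risk, so the single-distribution bound of \citet{duchi} cannot simply be multiplied by $m$. In our instances each risk decreases in its own hidden direction. All the risks but one level off there, and the exceptional one determines the solution. To tell which kind a given risk is, an algorithm must first locate its direction. Additional noise hides the leveling from exhaustive search, which matters when $\epsilon$ is exponentially small in $d$.

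Let $\W=\mathbb B$, $\nu=10^{-6}$, $0<\epsilon\le\nu$, $a=\epsilon/\nu$ and $M=2^{d/6}$. For $\theta\in\mathcal Q=\{\pm d^{-1/2}\}^d$, define
\[
t_\theta(x)=0.99\sqrt{\nu^2+\|x\|^2}-\langle\theta,x\rangle,\qquad C_\theta=\{x\in\R^d:t_\theta(x)\le0\}.
\]
Let $\rho(t)$ equal $0$ for $t\ge0$, $t^2/(2\nu)$ for $-\nu\le t\le0$, and $-t-\nu/2$ for $t\le-\nu$. Then $\psi(t)=t+\rho(t)$ is convex, nondecreasing and at least $-\nu/2$. For $z=(\xi,\eta)\in\R^d\times\R^{\mathcal Q}$, the loss is
\[
\ell(x;z)=0.99a\sqrt{\nu^2+\|x\|^2}+\langle\xi,x\rangle+\sum_{\theta'\in\mathcal Q}\eta_{\theta'}\,\rho(t_{\theta'}(x)).
\]
For $\sigma\in\{0,1\}$, let $\cP_{\theta,\sigma}$ be the law of
\[
\xi=-a\theta+\zeta/\sqrt d,\qquad\eta=\sigma a\,e_\theta+\zeta'/M,
\]
where all coordinates of $\zeta$ and $\zeta'$ are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. The risk is $at_\theta$ when $\sigma=0$ and $a\psi(t_\theta)$ when $\sigma=1$. Both are convex on $\R^d$.

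\subsection{Technical Preparation}
\begin{lemma}\label{lem:inst}
\begin{enumerate}
\item[(a)] Every $x\in\R^d$ lies in at most $M$ of the sets $C_\theta$.
\item[(b)] Every sampled loss is $5$-Lipschitz on $\R^d$ and has a $(10/\nu)$-Lipschitz gradient.
\item[(c)] Suppose that $\cP_i=\cP_{\theta,0}$ and that all the other distributions have $\sigma=1$. Then every $x\in\W$ with $F(x)\le F^*+\epsilon$ lies in $C_\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $x\in C_\theta\cap C_{\theta'}$, then $\|\theta+\theta'\|>1.98$. So $\theta$ and $\theta'$ differ in fewer than $0.02d$ coordinates. The binary entropy of $0.02$ is less than $1/6$, so a Hamming ball of this radius has at most $M$ points.

(b) Both $\rho(t_\theta)$ and $\psi(t_\theta)$, as well as $t_\theta$, are $2$-Lipschitz with $(5/\nu)$-Lipschitz gradient. The loss equals the risk plus $\langle\zeta,x\rangle/\sqrt d+M^{-1}\sum_{\theta'}\zeta'_{\theta'}\rho(t_{\theta'}(x))$. By (a), at most $M$ terms of the last sum are nonzero near any given point. The claim follows since $a\le1$.

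(c) Let $x_0=10^{-3}\theta$. Then $-10\nu\le t_\theta(x_0)\le-9\nu$, while $t_\theta(\theta)\le-0.01+\nu$. Hence $f_i(x_0)>0.009a$. For $j\ne i$ we have $f_j(x_0)\le a(\psi(0.002+\nu)+\nu/2)<0.003a$. Thus $F^*\le f_i(x_0)$. It follows that $f_i(x)\le f_i(x_0)+\epsilon$, that is, $t_\theta(x)\le t_\theta(x_0)+\nu<0$.
\end{proof}

Write $\mathsf H^2(P,Q)=1-\int\sqrt{\mathrm dP\,\mathrm dQ}$, and recall that $\TV\le\sqrt{2\mathsf H^2}$. The square root of the density $\cos^2(\pi s/2)$ has a derivative of squared $L^2$ norm $\pi^2/4$. Since $\mathsf H^2$ is subadditive over products, for all vectors $u,u'$,
\begin{equation}\label{shift}
\mathsf H^2\big(\mathrm{law}(\zeta+u),\mathrm{law}(\zeta+u')\big)\le2\|u-u'\|^2.
\end{equation}
The same holds for $\zeta'$. The next lemma is a simple variant of the known chain rules for Hellinger distance \citep{jayram}.

\begin{lemma}\label{lem:hell}
Let $P$ and $Q$ be the laws of the transcript of one procedure, making a bounded number of queries, under two oracles. Suppose that $\beta_l$ is a function of the history before the $l$-th answer and bounds $\mathsf H^2$ between the two conditional laws of that answer. Then for $0<\tau<1$,
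\[
\TV(P,Q)\le\sqrt{2\tau}+P\Big(\sum_l\beta_l>\tau\Big).
\]
\end{lemma}
\begin{proof}
Stop the procedure just before $\sum_l\beta_l$ would exceed $\tau$. Consider a history at which the unused allowance is $r$. We claim that the two laws of the stopped continuation have affinity $1-\mathsf H^2\ge1-r$. This follows by backward induction from $(1-\beta)(1-(r-\beta))\ge1-r$ for $0\le\beta\le r$. Hence the stopped laws are within $\sqrt{2\tau}$ in total variation. For every event $E$ we then have $P(E)\le Q(E\cap\{\text{not stopped}\})+\sqrt{2\tau}+P(\text{stopped})$.
\end{proof}

\subsection{Complexity Analysis}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m,d\ge1$, $0<\epsilon\le cGD$ and $0<\delta\le1/8$, and let $\W$ be a ball of diameter $D$. Suppose that an algorithm makes at most $N$ evaluations and achieves $F(\bar w)-F^*\le\epsilon$ with probability at least $1-\delta$ on every instance satisfying Assumptions~\ref{a1} and~\ref{a2}. Then
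\[
N\ge c\,\frac{m(d+\ln(1/\delta))G^2D^2}{\epsilon^2}.
\]
This remains true if queries may lie anywhere in $\R^d$ and every sampled loss is $G$-Lipschitz and $\cO(G/D)$-smooth, with values in $[0,\cO(GD)]$ on $\W$.
\end{theorem}
\begin{proof}
By rescaling, take $\W=\mathbb B$ and $G=5$. The losses below are at most $6$ in absolute value on $\W$, and adding a constant makes them nonnegative. Steps (1)--(3) prove $N=\Omega(md/\epsilon^2)$ for $d\ge100$. Step (4) proves $N=\Omega(m\ln(1/\delta)/\epsilon^2)$ for all $d$. Together they imply the theorem.

\medskip\noindent(1) \emph{A distribution that is rarely queried.}
Put $c_0=10^{-8}$ and $n=c_0d/a^2$, and suppose that $N\le mn/10$. Consider the random instance in which the $m$ directions are independent and uniform on $\mathcal Q$ and every distribution has $\sigma=1$. Some index $i$ receives at most $n/10$ evaluations in expectation. Make the algorithm \emph{halt} without output whenever its next query would bring the number of evaluations on $\cP_i$ above $n$. On this random instance it halts with probability at most $0.1$.

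Let $\theta$ be the direction of $\cP_i$. The transcript $Y$ begins with the randomness of the algorithm and the directions and samples of the other distributions, all of which are independent of $\theta$. It continues with the answers from $\cP_i$. Let $P_{\theta,\sigma}$ be the law of $Y$ when $\cP_i=\cP_{\theta,\sigma}$.

\medskip\noindent(2) \emph{The direction stays hidden.}
In this step $\sigma=0$. If the points of a query to $\cP_i$ span the subspace $V$, the answer is a function of $\zeta'$ and of
\[
\sqrt d\,\Pi_V\xi=\Pi_V\big(\zeta-a\sqrt d\,\Pi_V\theta\big).
\]
Let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped. By \eqref{shift} and data processing, the laws of the answer under $\theta$ and $\theta^{(j)}$ satisfy $\mathsf H^2\le8a^2\|\Pi_Ve_j\|^2$. Since $\sum_j\|\Pi_Ve_j\|^2=\dim V$, these bounds sum to at most $8a^2n=8c_0d$ over all $j$ and all queries. Lemma~\ref{lem:hell} with $\tau=5\cdot10^{-5}$ and Markov's inequality give, for every $\theta$,
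\[
\frac1d\sum_j\TV(P_{\theta,0},P_{\theta^{(j)},0})\le\sqrt{2\tau}+\frac{8c_0}\tau\le0.02.
\]
The mutual information, in bits, between a uniform bit and an observation is at most the total variation distance between the two conditional laws. The coordinates of $\theta$ are independent, so
\[
\mathsf I(\theta;Y)\le\sum_j\mathsf I(\theta_j;Y\mid\theta_{-j})\le0.02d.
\]

Let $\mathcal L(Y)$ be the set of $\theta'$ for which $C_{\theta'}$ contains the output, or contains more than $n/M^3$ of the points evaluated on $\cP_i$, counted with multiplicity. By Lemma~\ref{lem:inst}(a), $|\mathcal L(Y)|\le M+M^4\le2^{2d/3+1}$. Put $\beta=\Pr(\theta\in\mathcal L(Y))$. The conditional entropy of $\theta$ given $Y$ is at least $0.98d$. It is also at most $1+\beta(2d/3+1)+(1-\beta)d$. Hence
\begin{equation}\label{fano}
\beta\le\frac{0.02d+1}{d/3-1}\le0.1.
\end{equation}

\medskip\noindent(3) \emph{The value of $\sigma$ stays hidden.}
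Now compare $P_{\theta,0}$ with $P_{\theta,1}$. A query with no point in $C_\theta$ has the same answer law in both cases. For any other query, \eqref{shift} applied to $\zeta'$ gives $\mathsf H^2\le2a^2M^2$. If $\theta\notin\mathcal L(Y)$, these bounds sum to at most
\[
2a^2M^2\cdot n/M^3=2c_0d\,2^{-d/6}\le8c_0.
\]
Lemma~\ref{lem:hell} and \eqref{fano} give $\E_\theta\TV(P_{\theta,0},P_{\theta,1})\le\sqrt{16c_0}+\beta\le0.11$. So when $\sigma=0$, the algorithm halts with probability at most $0.21$.

By Lemma~\ref{lem:inst}(c), when $\sigma=0$ the original algorithm can succeed only if the modified one halts or $\theta\in\mathcal L(Y)$. Its success probability, averaged over the directions, is therefore at most $0.31$. This contradiction shows that $N>c_0\nu^2md/(10\epsilon^2)$.

\medskip\noindent(4) \emph{The confidence term.}
We use the standard change of measure from bandit lower bounds. Take $\ell(x;z)=zx_1$ with $z\in\{\pm1\}$, and reveal every sample to the algorithm. Let $P_0$ be the law of the transcript when all the distributions have mean zero. Choose $s\in\{\pm1\}$ with $P_0(s\bar w_1\ge0)\ge1/2$, and an index $i$ that is sampled at most $N/m$ times in expectation.

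Let $P_1$ be the law when $\cP_i$ has mean $2s\epsilon$ instead. In that instance $F(x)=2\epsilon(1+sx_1)$ and $F^*=0$, so $P_1(s\bar w_1\ge0)\le\delta$. The chain rule and data processing for relative entropy give
\[
\frac{4\epsilon^2N}m\ge\frac N{2m}\ln\frac1{1-4\epsilon^2}\ge\mathrm{KL}(P_0\|P_1)\ge\frac12\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta.\qedhere
\]
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} prove \eqref{new}. Taking $\delta=1/8$ and applying Markov's inequality shows that every algorithm has worst-case expected error $\Omega(GD\min\{1,\sqrt{md/N}\})$, so Theorem~\ref{thm:exp} is optimal as well. The hard instances satisfy both the smooth and the non-smooth hypotheses of \citet{guxu}.

\section{Conclusions and Future Work}
We have shown that zeroth-order MERO with convex risks takes $\Theta(m(d+\ln(1/\delta))G^2D^2/\epsilon^2)$ evaluations, for smooth and non-smooth losses alike. Up to a constant, this is $m$ times the cost of minimizing one risk at the same confidence level.

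Three questions remain. First, Algorithm~\ref{alg2}, which is needed only when $m>e^d/\delta$, uses exact moments of log-concave measures and has large constants. We have bounded its number of evaluations but not its running time. Second, our optimality statement concerns Euclidean constants, and other geometries may admit other rates. Third, like \citet{guxu}, we assume convexity of the risks only. If $\epsilon\ge2^{-d/5}GD$, then $n<M^3$ in the proof of Theorem~\ref{thm:lower}. The noise $\zeta'$ can then be dropped, and the lower bound holds with every sampled loss convex. We do not know whether it does so for all smaller $\epsilon$.

\end{document}
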